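\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}[1]{\mathsf{E}\left[#1\right]}
\newcommand{\A}{\mathscr{A}}
\newcommand{\F}{\mathscr{F}}

\title{A short proof of the convergence rates of\\ random minibatch subgradient algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strongly convex non-smooth problems with possibly infinitely many functional constraints, and the parallel and sequential random minibatch subgradient algorithms that Nedi\'c and Necoara proposed for them. We give a short, self-contained proof of the $\mathcal O(1/t)$ rates of these algorithms for suboptimality and feasibility violation. The stepsizes, the weighted averages and the dependence on the minibatch size are those of the original theorems. A telescoping sum bounds the objective from above along almost every sample path, and a scalar recursion with constant coefficients bounds the distance to the feasible set. The two estimates are independent of each other, and one argument serves both algorithms. The resulting bounds have explicit constants and hold for all $t\ge1$.
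\end{abstract}

\section{Introduction}

When a convex problem has very many constraints, projecting onto its feasible set can be as hard as solving it. Random feasibility methods replace this projection by cheap steps towards a few sampled constraints. Nedi\'c and Necoara \cite{NN} analyzed two such methods, which process a minibatch of $N$ constraints in parallel or in sequence. Their main result \cite[Theorems 2 and 3]{NN} states that, for a strongly convex objective $f$, a weighted average $\hat x_t$ of the iterates satisfies
\begin{equation}\label{eq:NN}
\E{|f(\hat x_t)-f^*|}\le\mathcal O\Big(\frac1t+\frac1{\sqrt b\,t}\Big),
\qquad
\E{\dist(\hat x_t,X)}\le\mathcal O\Big(\frac1{\sqrt b\,t}\Big).
\end{equation}
Here $X$ is the feasible set, and $b$ is an explicit parameter that measures the gain from minibatching.

\medskip
\noindent\textit{Contributions}.
We prove \eqref{eq:NN} by a simpler argument. The proof in \cite{NN} carries the distance to the solution, the objective at the projected iterates and the infeasibility in a single recurrence. To build it, one mixes two lower bounds on $f$, absorbs a cross term by Young's inequality with a tuned parameter, and uses the contraction of the feasibility step in reverse. The construction is then repeated for the second algorithm.

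None of these steps is needed. Expanding one square shows that the feasibility step never moves away from the solution and that it contracts the distance to $X$ in mean square (Lemma~\ref{lem:step}). By the first property, the standard subgradient estimate applies as if there were no constraints. By the second, $k$ times the root mean square distance of the $k$th iterate to $X$ is bounded by a geometric series. These two estimates make up Theorem~\ref{thm:basic}, and the rates of both algorithms follow by substituting their contraction factors.

Explicit constants also clarify two points about \eqref{eq:NN}. First, the hidden constant cannot be uniform as $b\to0$ (Section~\ref{sec:example}). Second, for the sequential algorithm it cannot be uniform in $N$ if the samples in a minibatch may depend on each other arbitrarily. We obtain this uniformity under the conditional sampling hypothesis that the proof in \cite{NN} uses, and the $\mathcal O(1/t)$ rates without it (Section~\ref{sec:seq}).

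\medskip
\noindent\textit{Related works}.
The tools below are known. The feasibility step and its basic inequality are due to Polyak \cite{P69,P01}, and Nedi\'c \cite{N11} combined random steps of this kind with subgradient steps. The conclusions of Lemma~\ref{lem:step} appear in \cite{NN}, where they are reached through a variance identity; see \cite{NRP,NN2} for extrapolated minibatch steps in pure feasibility problems. Telescoping with polynomial weights is the usual route to $\mathcal O(1/t)$ rates for subgradient methods \cite{LSB,NL}. The coupled analysis of \cite{NN} was extended to stochastic composite objectives in \cite{NS,SNK}.

The works closest to our argument are \cite{WCLG,PN,CN}. Wang, Chen, Liu and Gu \cite{WCLG}, following Wang and Bertsekas \cite{WB}, derive a separate recursion for the squared infeasibility of random projection methods. Their feasibility bound does not vanish as the feasibility step becomes exact, and their optimality bound has a logarithmic factor. Patrascu and Necoara \cite{PN} study a proximal method with projectable sets. They bound the objective from above by discarding the feasibility term and from below by Lipschitz continuity, and they work with the root mean square distance and Minkowski's inequality, as we do. Chakraborty and Nedi\'c \cite{CN} obtain pathwise upper bounds on the objective from the monotonicity of the feasibility step. They bound the infeasibility within a single minibatch, so their minibatches must grow as the target accuracy is tightened.

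What we add is the observation that this separation yields the full result of \cite{NN} for a fixed minibatch size, together with the rescaling \eqref{eq:key}, which solves the feasibility recursion in one line and keeps the sharp dependence on $b$.

\medskip
\noindent\textit{Notation}.
The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $Y$ is $\Pi_Y$, and $a^+=\max\{a,0\}$. A subgradient of $f$ at $x$ is written $s_f(x)$. For a real random variable $\xi$ we put $\|\xi\|_{L^2}=(\E{\xi^2})^{1/2}$.

\medskip
\noindent\textit{Outline}.
Section~\ref{sec:problem} states the problem. Section~\ref{sec:par} contains the main argument and applies it to the parallel algorithm. Section~\ref{sec:seq} treats the sequential algorithm, and Section~\ref{sec:ext} records two further consequences.

\subsection{Problem formulation}\label{sec:problem}

Given a set $Y\subseteq\mathbb R^n$ and an arbitrary index set $\A$, the problem is
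\[
f^*=\min_{x\in X}f(x),\qquad X=\{x\in Y\mid g_\omega(x)\le0\ \text{ for all }\omega\in\A\}.
\]
The functions $f$ and $g_\omega$ are convex, and have subgradients at every point of $Y$. We keep the hypotheses of \cite{NN}.

\begin{assumption}\label{as:base}
There are constants $\mu,M_f,M_g>0$ for which the following hold.
\begin{itemize}
\item[(a)] $Y$ is closed and convex, and the problem has a solution $x^*\in X$.
\item[(b)] For all $x,y\in Y$ and $s\in\partial f(x)$, we have $\|s\|\le M_f$ and
\[
f(y)\ge f(x)+\langle s,y-x\rangle+\tfrac\mu2\|y-x\|^2 .
\]
\item[(c)] For all $x\in Y$, $\omega\in\A$ and $d\in\partial g_\omega(x)$, we have $\|d\|\le M_g$.
\end{itemize}
\end{assumption}

In particular, $X$ is closed and convex, and $f$ is $M_f$-Lipschitz on $Y$. Adding the inequality in (b) to its copy with $x$ and $y$ exchanged gives $\mu\|x-y\|^2\le\langle s_f(x)-s_f(y),x-y\rangle$. Hence
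\begin{equation}\label{eq:diam}
\|x-y\|\le 2M_f/\mu\qquad\text{for all }x,y\in Y.
\end{equation}

\section{Parallel random minibatch subgradient algorithm}\label{sec:par}

For $v\in Y$ and $\omega\in\A$, define Polyak's step by
\[
u_\omega(v)=\frac{g_\omega(v)}{\|d\|^2}\,d\quad\text{with }d\in\partial g_\omega(v)\quad\text{if }g_\omega(v)>0,
\qquad u_\omega(v)=0\quad\text{otherwise}.
\]
In the first case $d\ne0$, because $g_\omega(x^*)\le0<g_\omega(v)$. All subgradients are selected measurably. The parallel method of \cite{NN} reads as follows.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm (parallel case).} Start from a possibly random $x_0\in Y$. For $k\ge1$, sample indices $\omega_k^1,\dots,\omega_k^N\in\A$ and set
\begin{align}
v_k&=\Pi_Y[x_{k-1}-\alpha_{k-1}s_f(x_{k-1})],\label{eq:v}\\
x_k&=\Pi_Y\Big[v_k-\frac\beta N\sum_{i=1}^N u_{\omega_k^i}(v_k)\Big].\label{eq:x}
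\end{align}}}
\end{center}

Throughout the paper, the stepsizes and the averages are those of \cite{NN}:
\begin{equation}\label{eq:avg}
\alpha_k=\frac4{\mu(k+1)},\qquad
\hat x_t=\frac1{S_t}\sum_{k=1}^t(k+1)^2x_k,\qquad
S_t=\sum_{k=1}^t(k+1)^2 .
\end{equation}
Let $\F_k$ be the $\sigma$-field generated by $x_0$ and the samples of the first $k$ iterations, so that $v_k$ is $\F_{k-1}$-measurable. The sampling hypothesis of \cite{NN} is the following.

\begin{assumption}\label{as:reg}
There is $c>0$ such that, for all $k\ge1$ and $1\le i\le N$, almost surely
\[
\dist^2(y,X)\le c\,\E{(g^+_{\omega_k^i}(y))^2\mid\F_{k-1}}\qquad\text{for all }y\in Y.
\]
\end{assumption}

This is a condition on the conditional law of $\omega_k^i$, so any $\F_{k-1}$-measurable point of $Y$ may be substituted for $y$. Finally, let $L_N\in(0,1]$ be a constant such that almost surely
\begin{equation}\label{eq:LN}
\Big\|\frac1N\sum_{i=1}^N u_{\omega_k^i}(v_k)\Big\|^2\le\frac{L_N}N\sum_{i=1}^N\|u_{\omega_k^i}(v_k)\|^2\qquad\text{for all }k\ge1.
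\end{equation}
By convexity, $L_N=1$ is always admissible. The parameter $L_N$ of \cite{NN} is the smallest such constant.

\subsection{Preliminary results}

One lemma describes the feasibility steps of both algorithms.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:base} hold, and let $v\in Y$ and $\omega^1,\dots,\omega^m\in\A$ be random. Put
\[
u_i=u_{\omega^i}(v),\qquad \bar u=\frac1m\sum_{i=1}^m u_i,\qquad \sigma=\frac1m\sum_{i=1}^m\|u_i\|^2 .
\]
Suppose that $\|\bar u\|^2\le L\sigma$ for a constant $L>0$, and let $z=\Pi_Y[v-\beta\bar u]$ with $0<\beta<2/L$.
\begin{itemize}
\item[(a)] We have $\|z-y\|\le\|v-y\|$ for all $y\in X$.
\item[(b)] If $\E{\dist^2(v,X)}\le c\,\E{(g^+_{\omega^i}(v))^2}$ for every $i$, then
\[
\E{\dist^2(z,X)}\le\Big(1-\frac{\beta(2-\beta L)}{cM_g^2}\Big)\E{\dist^2(v,X)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $y\in X$. Every $d\in\partial g_\omega(v)$ satisfies $\langle d,v-y\rangle\ge g_\omega(v)-g_\omega(y)\ge g_\omega(v)$. Therefore $\langle u_i,v-y\rangle\ge\|u_i\|^2$, and on averaging, $\langle\bar u,v-y\rangle\ge\sigma$. Since $\Pi_Y$ is nonexpansive,
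\begin{equation}\label{eq:square}
\|z-y\|^2\le\|v-y\|^2-2\beta\langle\bar u,v-y\rangle+\beta^2\|\bar u\|^2\le\|v-y\|^2-\beta(2-\beta L)\sigma .
\end{equation}
This proves (a). For (b), the bound $\|u_i\|\ge g^+_{\omega^i}(v)/M_g$ gives $\E{\sigma}\ge\E{\dist^2(v,X)}/(cM_g^2)$. Now put $y=\Pi_X[v]$ in \eqref{eq:square}, use $\dist(z,X)\le\|z-y\|$, and take expectations.
\end{proof}

\subsection{Convergence rates}

The rates depend on the feasibility step only through the two properties just proved.

\begin{theorem}\label{thm:basic}
Let Assumption~\ref{as:base} hold. Let $x_0,x_1,\dots$ be random points of $Y$, and define $v_k$ and $\hat x_t$ by \eqref{eq:v} and \eqref{eq:avg}. Suppose that, for some $r\in[0,1)$ and all $k\ge1$,
\begin{equation}\label{eq:two}
\|x_k-x^*\|\le\|v_k-x^*\|\ \text{ a.s.},\qquad
\E{\dist^2(x_k,X)}\le r^2\,\E{\dist^2(v_k,X)}.
\end{equation}
Then, with $\theta=r/(1-r)$, we have for all $t\ge1$
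\begin{equation}\label{eq:rates}
\E{|f(\hat x_t)-f^*|}\le\frac{(4+24\theta)M_f^2}{\mu t},\qquad
\E{\dist(\hat x_t,X)}\le\|\dist(\hat x_t,X)\|_{L^2}\le\frac{24\theta M_f}{\mu t}.
\end{equation}
\end{theorem}

\begin{proof}
Let $T_t=\sum_{k=1}^t(k+1)\ge t^2/2$. By the Cauchy--Schwarz inequality, $T_t/S_t\le t/T_t\le2/t$.

\smallskip
\emph{Feasibility.} Put $\delta_k=\|\dist(x_k,X)\|_{L^2}$. By \eqref{eq:v}, $\|v_k-x_{k-1}\|\le4M_f/(\mu k)$. The second relation in \eqref{eq:two} and the triangle inequality thus give $\delta_k\le r\big(\delta_{k-1}+4M_f/(\mu k)\big)$. Multiply by $k$, and use $\delta_{k-1}\le2M_f/\mu$ from \eqref{eq:diam}:
\begin{equation}\label{eq:key}
k\delta_k\le r\Big((k-1)\delta_{k-1}+\frac{6M_f}\mu\Big).
\end{equation}
The sequence $k\delta_k$ vanishes at $k=0$, so $k\delta_k\le(r+\dots+r^k)\,6M_f/\mu\le6\theta M_f/\mu$. Since $\dist(\cdot,X)$ is convex and $k+1\le2k$,
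\[
\|\dist(\hat x_t,X)\|_{L^2}\le\frac1{S_t}\sum_{k=1}^t(k+1)^2\delta_k\le\frac{12\theta M_f}\mu\,\frac{T_t}{S_t}\le\frac{24\theta M_f}{\mu t}.
\]

\emph{Objective.} Put $R_k=\|x_k-x^*\|^2$. The first relation in \eqref{eq:two}, the nonexpansiveness of $\Pi_Y$ and Assumption~\ref{as:base}(b) give, almost surely,
\[
R_{k+1}\le\|x_k-\alpha_ks_f(x_k)-x^*\|^2\le(1-\mu\alpha_k)R_k-2\alpha_k(f(x_k)-f^*)+\alpha_k^2M_f^2 .
\]
Multiply by $(k+1)^3$:
\[
\frac8\mu(k+1)^2(f(x_k)-f^*)\le(k-3)(k+1)^2R_k-(k+1)^3R_{k+1}+\frac{16M_f^2}{\mu^2}(k+1).
\]
The coefficient $(k-3)(k+1)^2=k^3-k^2-5k-3$ is at most $k^3$, and is negative at $k=1$. So the terms in $R$, summed over $k=1,\dots,t$, have a nonpositive total. By the convexity of $f$,
\begin{equation}\label{eq:upper}
f(\hat x_t)-f^*\le\frac{2M_f^2}\mu\,\frac{T_t}{S_t}\le\frac{4M_f^2}{\mu t}\qquad\text{a.s.}
\end{equation}
In the other direction, $f^*-f(\hat x_t)\le f(\Pi_X[\hat x_t])-f(\hat x_t)\le M_f\dist(\hat x_t,X)$. Hence
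\[
|f(\hat x_t)-f^*|\le\frac{4M_f^2}{\mu t}+M_f\dist(\hat x_t,X)\qquad\text{a.s.},
\]
and taking expectations completes the proof.
\end{proof}

The parameter $b$ in \eqref{eq:NN} is related to the contraction factor by $r^2=1/(1+b)$. In terms of $b$,
\begin{equation}\label{eq:theta}
\theta=\theta(b):=\frac{1+\sqrt{1+b}}{b}\le\frac1{\sqrt b}+\frac2b .
\end{equation}
Thus \eqref{eq:rates} implies \eqref{eq:NN}, with constants that depend only on $M_f$, $\mu$ and a positive lower bound for $b$. We can now state the result for the parallel algorithm.

\begin{theorem}\label{thm:par}
Let Assumptions~\ref{as:base} and~\ref{as:reg} hold, and let $\beta\in(0,2/L_N)$. Suppose that
\[
q_N=\frac{\beta(2-\beta L_N)}{cM_g^2}<1,
\]
which is automatic if $cM_g^2L_N>1$, and put $b_N^p=(1-q_N)^{-1}-1$. Then the parallel algorithm satisfies \eqref{eq:rates} with $\theta=\theta(b_N^p)$. In particular, it satisfies \eqref{eq:NN} with $b=b_N^p$.
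\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} with $v=v_k$, $m=N$ and $L=L_N$. The hypothesis of part (b) is the expectation of Assumption~\ref{as:reg} at $y=v_k$. We obtain \eqref{eq:two} with $r^2=1-q_N=1/(1+b_N^p)$, and Theorem~\ref{thm:basic} applies.
\end{proof}

If $\beta=\tau$ or $\beta=\tau/L_N$ for a fixed $\tau\in(0,2)$, then $b_N^p\ge q_N\ge\tau(2-\tau)/(cM_g^2)$. For these stepsizes the constants in \eqref{eq:NN} are therefore independent of $N$.

\subsection{Example showing that the dependence on $b$ is sharp}\label{sec:example}

This example is not needed for the proofs. Take $Y=[0,1]$, $f(x)=\frac12(x-2)^2$ and the single constraint $g(x)=x$. Then $X=\{0\}$, $\mu=M_g=L_N=1$ and $M_f=2$, and Assumption~\ref{as:reg} holds for every $c\ge1$. For $\beta\in(0,1)$, the algorithm is
\[
v_k=\min\Big\{1,\ x_{k-1}+\frac4k(2-x_{k-1})\Big\},\qquad x_k=rv_k,\qquad r=1-\beta .
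\]
By \eqref{eq:key}, $x_k\to0$. So for large $k$ the minimum is attained by its second argument, and
\[
kx_k=r\big((k-1)x_{k-1}+8-3x_{k-1}\big).
\]
It follows that $kx_k\to8r/(1-r)$. Since $S_t\sim t^3/3$, we get
\[
\lim_{t\to\infty}t\,\dist(\hat x_t,X)=\frac{12r}{1-r}.
\]

With $c=1$ we have $1-q_N=r^2$, so the limit is $12\,\theta(b_N^p)$, and $b_N^p$ takes every positive value as $\beta$ varies. The feasibility bound in \eqref{eq:rates} is thus attained asymptotically up to a factor of $4$.

With $c=2$, so that $cM_g^2L_N>1$, we have $b_N^p\sim\beta$ as $\beta\to0$, and the limit is asymptotic to $12/b_N^p$. Hence the term of order $1/b$ in \eqref{eq:theta} cannot be removed for small $b$. The last recurrence before Theorem 2 of \cite{NN} produces the same term, which is absorbed there into the $\mathcal O$ notation.

\section{Sequential random minibatch subgradient algorithm}\label{sec:seq}

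The second method of \cite{NN} visits the sampled constraints one after another.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm (sequential case).} Start from a possibly random $x_0\in Y$. For $k\ge1$, sample indices $\omega_k^1,\dots,\omega_k^N\in\A$, compute $v_k$ by \eqref{eq:v}, and set
\[
z_k^0=v_k,\qquad z_k^i=\Pi_Y\big[z_k^{i-1}-\beta u_{\omega_k^i}(z_k^{i-1})\big]\quad(1\le i\le N),\qquad x_k=z_k^N .
\]}}
\end{center}

The analysis in \cite[Section 3]{NN} applies Assumption~\ref{as:reg} conditionally on the current inner iterate, that is, in the form
\begin{equation}\label{eq:inner}
\dist^2(z_k^{i-1},X)\le c\,\E{(g^+_{\omega_k^i}(z_k^{i-1}))^2\mid\F_{k-1},z_k^{i-1}} .
\end{equation}
Assumption~\ref{as:reg} always gives \eqref{eq:inner} for $i=1$. It gives \eqref{eq:inner} for all $i$ when, for example, the samples in a minibatch are conditionally independent given $\F_{k-1}$.

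\begin{theorem}\label{thm:seq}
Let Assumptions~\ref{as:base} and~\ref{as:reg} hold, let $\beta\in(0,2)$, and suppose that $q=\beta(2-\beta)/(cM_g^2)<1$. Put $b_N^s=(1-q)^{-N}-1$.
\begin{itemize}
\item[(a)] If \eqref{eq:inner} holds for all $k$ and $i$, then the sequential algorithm satisfies \eqref{eq:rates} with $\theta=\theta(b_N^s)$. In particular, it satisfies \eqref{eq:NN} with $b=b_N^s$ and constants independent of $N$.
\item[(b)] In any case, it satisfies \eqref{eq:rates} with $\theta=\theta(b_1^s)$. In particular, it satisfies \eqref{eq:NN} with $b=b_N^s$ for each fixed $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} with $m=L=1$ to each inner step. No step increases the distance to any point of $X$. Each step for which \eqref{eq:inner} holds multiplies the mean square distance to $X$ by at most $1-q$. So \eqref{eq:two} holds with $r^2=(1-q)^N$ in case (a). Using the contraction of the first step only, it holds with $r^2=1-q$ in case (b). Now apply Theorem~\ref{thm:basic}. The uniformity in (a) follows from \eqref{eq:theta} and $b_N^s\ge q$.
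\end{proof}

Part (b) cannot be made uniform in $N$. In the example of Section~\ref{sec:example}, add a second constraint function identically equal to $-1$, and take $\beta=1$. At each iteration, choose one of the two constraints by an independent fair coin and use it for all $N$ samples. Assumption~\ref{as:reg} holds with $c=2$, so $b_N^s=2^N-1$. However, with probability $1/2$ we have $x_k=v_k\ge1/k$. Hence $\E{\dist(\hat x_t,X)}\ge1/(2t)$ for all $t$ and $N$.

\section{Extensions}\label{sec:ext}

First, suppose that $q_N\ge1$ or $q\ge1$, for the respective algorithm. Then Lemma~\ref{lem:step} gives \eqref{eq:two} with $r=0$. The iterates $x_k$, $k\ge1$, are almost surely feasible, and \eqref{eq:rates} holds with $\theta=0$. So this case needs no separate analysis.

Second, the proof covers the adaptive stepsize that is proposed, but not analyzed, in \cite[Section 4]{NN}; see \cite{NN2} for feasibility problems. Let $\bar u_k$ and $\sigma_k$ be the quantities of Lemma~\ref{lem:step} at iteration $k$ of the parallel algorithm. If $\sigma_k=0$, set $x_k=v_k$. Otherwise $\langle\bar u_k,v_k-x^*\rangle\ge\sigma_k>0$, so $L_N^k=\|\bar u_k\|^2/\sigma_k$ is positive, and we replace $\beta$ in \eqref{eq:x} by $\beta_k=\tau/L_N^k$ with $\tau\in(0,2)$. Inequality \eqref{eq:square} holds pathwise, so it may be used with $\beta_k$ and $L_N^k$. If $L_N$ satisfies \eqref{eq:LN} along these iterates, then
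\[
\beta_k(2-\beta_kL_N^k)=\frac{\tau(2-\tau)}{L_N^k}\ge\frac{\tau(2-\tau)}{L_N}.
\]
Theorem~\ref{thm:par} therefore holds with $q_N=\tau(2-\tau)/(cM_g^2L_N)$, although the algorithm does not use $L_N$.

\section{Conclusions}

The rates of Nedi\'c and Necoara follow from two properties of the feasibility step: it does not move away from the solution, and it contracts the distance to the feasible set in mean square. Using them separately reduces the analysis of both algorithms to one telescoping sum and one geometric series. The minibatch enters only through the contraction factor $r$, and the feasibility violation is of order $r/((1-r)t)$, which cannot be improved for these algorithms in general.

\end{document}
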